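# The Price of Short Wires in Minimum-Buffered Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A large net must be divided by buffers into stages of capacitive load at most $C_U$. Alpert, Kahng, Liu, Măndoiu and Zelikovsky showed that buffering a shortest Steiner tree gives at most about twice the minimum number of stages. Their heuristics save buffers by adding wire. This paper bounds how much added wire can save. The lower bounds are unconditional and apply to algorithms of any running time. Our results are the following:

- For arbitrary sinks in the rectilinear plane there is a threshold at $h=1.691\ldots$, up to a factor $1\pm O(C_b/C_U)$, where $C_b$ is the buffer input capacitance. An absolute constant times the Steiner length always suffices to reach asymptotic factor $h$. Any smaller factor can require $\Omega(n)$ times the Steiner length on $n$ sinks. This holds for buffers and for inverters.
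- For small sinks and small non-inverting buffers, we consider duplicating wires of a given tree until its length has grown by a factor $\lambda$. When sink capacitance dominates wire capacitance, the best asymptotic factor is exactly $4-2\lambda$ for $1\le\lambda\le4/3$. It is $1+\Theta((2-\lambda)^2)$ as $\lambda\to2$.

## I. Introduction

The minimum-buffered routing problem (MBRP) of Alpert et al. [1] asks for a routing of a net with as few buffers as possible, subject to a bound on the load of every driver. The underlying objective in [1] is the sum of wire and buffer area. The wire term is dropped by assuming that all stages consume equal routing resources.

The two terms nevertheless compete. The Steiner Tree Buffering algorithm of [1] keeps the wirelength nearly minimum, but may leave its buffers half empty. The Cut&Connect heuristic of [1] saves 5.81% of the buffers on industrial nets at the price of 6.52% more wire. The Clustering heuristic saves 10.43% for 2.02% more wire. We ask where this exchange must end.

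**Short-Wire Buffering Problem:** If the wirelength may be at most $\lambda$ times that of the Steiner tree, by what factor must the number of stages exceed the unrestricted minimum?

### A. Previous Work

Related results fall into three groups.

**Tree and tour partitioning.** The greedy method of Kundu and Misra [5], extended in [1], cuts a binary tree into parts that are at least half full and adds no wire. Cutting a tour instead fills the parts when the sinks are small, but doubles the wire. Both methods are standard in capacitated network design [2], [8]. They give the points $(1,2)$ and $(2,1)$ for the pair (length factor, stage factor), and mixing them gives $(3/2,3/2)$. *We show that the optimal balanced point on a tree is $(4/3,4/3)$.* The hardness result of [1] concerns instances with one stage and does not address this tradeoff.

**Bin packing with locality.** The constant $h$ is the optimal ratio for bounded-space online bin packing, by Lee and Lee [6]. Woeginger [12] approaches it with few size classes, and Galambos and Woeginger [4] attain it when open bins may be repacked. It also occurs in colored bin packing [11]. A different geometric restriction is studied in [3]. We borrow the item sizes of Theorem 1 from this literature, and we adapt the classes of [12] and the weights of [4]. *The new part is attaining $h$ with a constant length factor.* Giving each size class its own wire makes that factor grow with the accuracy, and repacking does not control wirelength. Moreover, our wires consume the capacity of the bins that they form.

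**Item fragmentation.** Packing with a limited number of split items [9] corresponds to our small-sink problem on a star. The counting in Theorem 3 uses the item–bin incidence graph familiar from that setting. *Our matching constructions work on every tree*, where items cannot be reordered for free.

### B. Our Contributions

Write $\beta=C_b/C_U$.

- On some collinear nets, any stage factor below $h(1-2\beta)$ forces a length factor linear in the number of sinks (Theorem 1). Every net has a routing with length factor 50 and asymptotic stage factor $h/(1-2\beta)$ (Theorem 2). The latter is an existence result, not an approximation algorithm.
- For small sinks we prove an explicit lower-bound curve for routings along a given tree, and a weaker one for unrestricted routings in the plane (Theorem 3).
- For small sinks, small non-inverting buffers and negligible wire capacitance, the first curve is exact for $\lambda\le4/3$ and has the right order near $\lambda=2$ (Corollary 1). The constructions also give bounds for arbitrary wire capacitance (Theorem 4).

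### C. Organization of the Paper

Section II fixes the model. Section III treats arbitrary sinks and Section IV treats small sinks. Section V lists what remains open.

## II. Problem Formulation

A *net* consists of a source and a set $S$ of sinks in the rectilinear plane. A *routing* is a tree that connects them and has buffers on its edges. The buffers divide it into *stages*. Terminals may coincide and edges may have length zero, so we can take all trees to be binary with the sinks as leaves.

We choose units in which $C_U=1$ and a unit of wire has capacitance 1. We use the following notation:

- $c_s\le1$ is the capacitance of sink $s$, and $P=\sum_s c_s$.
- $\beta<1/2$ is the input capacitance of a buffer.
- $\sigma=\max(\beta,\max_s c_s)$.
- $\mathrm{SMT}$ is the length of a shortest Steiner tree of the net.

**Load constraints.** The *load* of a stage is its wirelength plus the capacitances of the sinks and buffers that it drives. Every load must be at most 1. If the buffers invert, two sinks must have equal parity of buffer depth exactly when their prescribed polarities agree.

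**Cost functions.** The *cost* of a routing is its number of stages, and its *length* is its total wirelength. The minimum cost with no restriction on length is $\mathrm{OPT}$. A routing runs *along* a tree $T$ if its wires are copies of paths of $T$, joined only where they meet in $T$. Each copy counts toward the length. Duplication of this kind is used by the inverter heuristics of [1].

We will twice need to turn two bounds in expectation into simultaneous bounds.

**Lemma 1:** Suppose that each of finitely many subproblems has a random solution, whose cost takes finitely many values differing by at most $\Delta$. Then one solution per subproblem can be chosen so that the total length is at most its expectation, and the total cost is at most its expectation plus $\Delta$.

*Proof:* For each subproblem and cost value, keep one solution whose length is at most the conditional mean. Minimize total cost over convex combinations of the kept solutions, subject to the length bound. This linear program has one constraint per subproblem and one more. A basic optimum therefore mixes solutions in at most one subproblem. There, take the shortest solution used. ∎

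## III. Nets with Arbitrary Sinks

Let $u_1=1$ and $u_{j+1}=u_j(u_j+1)$, so the sequence is $1,2,6,42,\ldots$. Define $h=\sum_j1/u_j=1.691\ldots$. We will use the identity

$$\frac1{u_j+1}=\frac1{u_j}-\frac1{u_{j+1}}.\tag{1}$$

### A. The Lower Bound

**Theorem 1:** Fix $\varepsilon>0$ and $\beta<1/2$. For inverting or non-inverting buffers, there are arbitrarily large collinear nets on which every routing of cost at most $(h-\varepsilon)(1-2\beta)\,\mathrm{OPT}$ has length $\Omega_\varepsilon(|S|)\cdot\mathrm{SMT}$.

*Proof:* Choose $r$ with $\sum_{i\le r}1/u_i>h-\varepsilon/2$, and put $\eta=1/(3ru_{r+1})$. Place the source at 0. For each $i\le r$, place $m$ sinks of *type* $i$ in the interval $[(2i-1)\eta,2i\eta]$, each of capacitance $1/(u_i+1)+\eta$. All polarities are equal. Then $|S|=rm$ and $\mathrm{SMT}\le2r\eta$.

By (1), a buffer at 0 can drive one sink of each type. If $\beta>0$, let $m$ be a power of $J=\lfloor1/\beta\rfloor$, and drive $m$ such buffers by a complete $J$-ary tree located at 0. This uses at most $m/(1-1/J)\le m/(1-2\beta)$ stages. If $\beta=0$, drive them directly from the source. In both cases $(1-2\beta)\,\mathrm{OPT}\le m+1$.

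Give a sink of type $i$ the weight $1/u_i$, which is at most twice its capacitance. In any routing, a stage with a single type has weight at most 1, and every stage has weight at most 2. If $M$ stages contain several types, then

$$\text{cost}+M\ge(h-\varepsilon/2)m.$$

The assumed cost bound gives $M\ge\varepsilon m/2-2$. Each of these $M$ stages has length at least $\eta\ge\mathrm{SMT}/(2r)$. ∎

### B. Reaching the Threshold with Short Wires

**Theorem 2:** For inverting or non-inverting buffers, every net has a routing of length at most $50\,\mathrm{SMT}$ and cost at most $(h\cdot\mathrm{OPT}+12)/(1-2\beta)$.

The proof rests on three lemmas about items placed on a segment $I$. A *bin* is a set of items of total size at most 1. Its *span* is the distance between its extreme items. Put $f(x)=x/(1-x)$.

**Lemma 2:** Items of sizes $x_i\le1/2$ can be packed into at most $1+\sum_i f(x_i)$ bins of total span at most $2|I|$.

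*Proof:* We scan from left to right and carry only two open bins from one item to the next. This gives the span bound.

We maintain a family of packings, described by numbers $N,s,g$ with $0\le g\le s\le1$ and $g\le1/2$. Let $Z$ be the set of $z\in[0,s]$ for which such a scan can end with at most $N$ closed bins and open bins of sizes at most $z$ and $s-z$. This set is closed and symmetric about $s/2$. We require:

(i) $Z$ meets $[t-g,t]$ for every $t\in[0,s]$. In particular, $0,s\in Z$.

(ii) $N+s/(1-g)$ is at most the sum of $f$ over the items scanned.

A single item $x$ is described by $(0,x,x)$. Whenever $s\ge1-g$, we take $z=0$, close the remaining bin and pass to $(N+1,0,0)$. We may therefore assume $s<1-g$.

We now combine the description of a prefix with that of the next item. Index the two so that $g_1\ge g_2$.

*Case 1: $s_1+s_2\le1$.* Unite the open bins in pairs, and put
$$N=N_1+N_2,\qquad s=s_1+s_2,\qquad g=\max(g_2,\,g_1-s_2).$$
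Then $Z\supseteq Z_1+Z_2$. Given $t\in[0,s]$, take the largest $z_1\in Z_1$ with $z_1\le t$. If $t-z_1\le s_2$, apply (i) to $Z_2$. Otherwise $t<s_1$, so $t-z_1\le g_1$, and $z_1+s_2\in[t-g,t]$. This proves (i).

Condition (ii) is immediate if $g=g_2$. If $g=g_1-s_2$, it follows from $s_1\ge g$, because
$$\frac{s_1}{1-g_1}-\frac{s_1}{1-g}=\frac{s_1s_2}{(1-g_1)(1-g)}\ge\frac{s_2}{1-g}-s_2 .$$

*Case 2: $s_1+s_2>1$.* Put
$$N=N_1+N_2+1,\qquad s=s_1-(1-g_2-s_2),\qquad g=\min(g_1,s).$$
Here $0<s<s_1$. For $z_1\in Z_1\cap[0,s]$, take the largest $z_2\in Z_2$ with $(s_1-z_1)+z_2\le1$. Unite the corresponding two bins and close the result. The remaining bins have sizes at most $z_1$ and $s_2-z_2$. Either $z_2=s_2$, or (i) gives $z_2\ge1-s_1+z_1-g_2$. In both cases $s_2-z_2\le s-z_1$. Thus $Z\supseteq Z_1\cap[0,s]$, which proves (i). For (ii), the inequality $g_1\ge g_2$ gives
$$1+\frac{s}{1-g}\le1+\frac{s_1}{1-g_1}-\frac{1-g_2-s_2}{1-g_2}=\frac{s_1}{1-g_1}+\frac{s_2}{1-g_2}.$$

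After the last item, take $z=0$ and close one more bin. ∎

An item has *class* $k$ if its size lies in $(1/(k+1),1/k]$. Call the classes $u_j$ and $u_j+1$ *special*, for all $j\ge1$. Define
$$W(x)=\begin{cases}x+\dfrac1{k(k+1)}&\text{if $x$ has special class $k$,}\\[2mm] f(x)&\text{otherwise.}\end{cases}$$

**Lemma 3:** Items of sizes $x_i\le1$ can be packed into at most $3+\sum_iW(x_i)$ bins of total span at most $4|I|$.

*Proof:* Give each item of class 1 its own bin. Divide each special class $k\ge2$ into groups of $k$ consecutive items, with at most $k-1$ left over. Make each group a bin with probability $\pi_k=2/(k+1)$. All other items will be packed by Lemma 2, and we charge $f(x)$ for each of them.

The expected charge of an item in a group is $(1-\pi_k)f(x)+\pi_k/k$. This convex function equals $x+1/(k(k+1))$ at both ends of the class, so it is at most $W(x)$. By (1), the expected total span of the selected groups is at most
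$$\sum_{j\ge2}\frac{4}{u_j+1}|I|=2|I|.$$
The charge of a group always lies in $[1,2]$. Lemma 1 therefore fixes the selection at an extra charge of at most 1.

A leftover item of class $k$ has $f(x)-W(x)\le2/((k-1)k(k+1))$. All leftovers together add at most $\sum_{k\ge2}2/(k(k+1))=1$. Finally, Lemma 2 adds one bin and span $2|I|$. ∎

**Lemma 4:** If $\sum_ix_i\le1$, then $\sum_iW(x_i)\le h$.

*Proof:* Call $W(x)-x$ the *bonus* of $x$. An item $x\le1/(u_j+1)$ has bonus at most $x/(u_j+1)$. Indeed, in a special class $k\ge u_j+1$ the bonus is at most $x/k$. In any other class we have $k\ge u_j+2$, and the bonus is at most $x/(k-1)$.

Let $j$ be the least index for which class $u_j$ is absent. Choose one item from each of the classes $u_1,\dots,u_{j-1}$. Their bonuses are $1/u_2,\dots,1/u_j$. By (1), the other items have total size at most $1/u_j$. None has class $u_j$, so each is at most $1/(u_j+1)$. Their total bonus is thus at most $1/u_{j+1}$. The bonuses sum to less than $h-1$. ∎

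It remains to account for wire load. Even a very short wire can overload a full bin. We keep the optimal stages that have little wire, and use the wire in the other stages as slack.

*Proof of Theorem 2:* Put $L=\mathrm{SMT}$. If an optimal routing has length at most $30L$, we are done. Otherwise, order its stages by their lengths $w_1\le w_2\le\cdots$. Let $m\ge0$ be maximal with $w_1+\dots+w_m\le30L$, and put $\theta=w_{m+1}$. Then
$$0<\theta\le1,\qquad L/\theta<(m+1)/30.\tag{2}$$

Keep the wires and sinks of the first $m$ stages, discarding those without sinks. Every other stage has sink capacitance at most $1-\theta$. Give its sinks the sizes $c_s/(1-\theta)$, or 0 if $\theta=1$. By Lemma 4, the weights $W$ of all these sinks sum to at most $h(\mathrm{OPT}-m)$.

Walk around a shortest Steiner tree, starting at the source, and assign each sink one position on the walk. Cut the walk into at most $2L/\theta+1$ segments of length at most $\theta$. Apply Lemma 3 to the remaining sinks of each polarity in each segment. A bin, wired along its span, has load at most $(1-\theta)+\theta=1$.

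Together with the kept stages, we now have
$$N\le m+h(\mathrm{OPT}-m)+12L/\theta+6$$
stages, each of one polarity. Their total length is at most $30L+16L$. Place the driver of each at one of its sinks.

For each polarity, feed these drivers by a chain of stages that follows the walk. Reserve $\beta$ in each chain stage for the next one, and fill the rest greedily with wire and drivers. All chain stages but the last receive at least $1-2\beta$. The two chains have total length at most $4L$, and at most $(\beta N+4L)/(1-2\beta)+2$ stages.

Drive every chain stage through two consecutive buffers, except the first stage of the second chain, which gets one. Attach both chains to the source. The polarities are then correct, and the length is at most $50L$. The cost is at most $(N+8L)/(1-2\beta)+5$. By (2) and $h-1>2/3$,
$$N+8L\le h\cdot\mathrm{OPT}-(h-1)m+20L/\theta+6\le h\cdot\mathrm{OPT}+7.\qquad∎$$

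## IV. Nets with Small Sinks

Theorem 1 uses sinks that occupy a large part of a stage. Without them, the obstruction comes from branching. In this section $T$ is a routing tree of length $L$.

Let $R(\lambda)$ be the least constant such that routings along $T$ with non-inverting buffers, length at most $\lambda L$ and cost at most $(R(\lambda)+o(1))P$ always exist. The limit is taken as $\sigma\to0$, $L/P\to0$ and $P\to\infty$. We have $\mathrm{OPT}\ge P$, and Theorem 4(b) with $\lambda=2$ gives $\mathrm{OPT}=(1+o(1))P$ in this limit. Thus $R(\lambda)$ is also the factor relative to $\mathrm{OPT}$.

### A. The Lower Bound

For $1\le\lambda<2$, define
$$\rho(\lambda)=\max_{k=1,2,\ldots}\frac{(k+1)(k+1-\lambda)}{k^2}.$$

**Theorem 3:** Fix $\lambda\in[1,2)$ and $\varepsilon>0$. Each of the following holds for some nets and trees $T$ with arbitrarily large $P$, and with $L$ and all sink capacitances arbitrarily small.

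(a) Every routing along $T$ of length at most $\lambda L$ has cost at least $(\rho(\lambda)-\varepsilon)P$.

(b) If $\lambda<3/2$, every routing in the plane of length at most $\lambda\,\mathrm{SMT}$ has cost at least $(\rho(2\lambda-1)-\varepsilon)P$.

*Proof:* Fix $k$, a small $\delta>0$ with $1/\delta$ an integer, and an even $n$. Let $T$ be a comb with its spine from the source $(0,0)$ to $(n/2,0)$. Its vertical teeth end at the $n$ *tips* $(i,\pm t)$, $1\le i\le n/2$. At each tip place small sinks of total capacitance $k/(k+1)+\delta$. Our argument ignores wire load, so the picture can afterwards be scaled down at will.

Consider a routing with $N$ stages. Call a tip *private* if some stage drives sinks at that tip and at no other tip. Let $n_0$ tips be private. Form the bipartite incidence graph between the other $n-n_0$ tips and the stages that serve them. There are at most $N-n_0$ such stages.

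A component with $g$ tips and $b$ stages has $b>gk/(k+1)$. By integrality, $b-1\ge k(g-b)$. The component therefore has at least $g+b-1\ge g+k(g-b)$ edges. Summing over components gives at least $n-n_0+k(n-N)$ edges.

Each edge represents a stage that joins its tip to another tip. At least one wire also leaves each private tip. Hence the number of wires leaving tips is at least
$$n+k(n-N).\tag{3}$$

(a) Each of these wires runs the length of a tooth, and $L=n(t+1/2)$. Therefore $N/n\ge(k+1-\lambda-\lambda/(2t))/k$. Divide by $P/n$, let $t\to\infty$ and $\delta\to0$, and choose the best $k$.

(b) Take $t=1/2$, and add sinks of capacitance zero along the spine at spacing $\delta$. Then $\mathrm{SMT}\le n$. The open rectilinear balls of radius $1/2-\delta$ about the tips are disjoint from one another and from the strip $|y|\le\delta$. By (3), they contain wire of length at least $(1/2-\delta)(n+k(n-N))$.

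The strip contains wire of length at least $n/2$. To see this, suppose that the horizontal projection of that wire fails to cover $G$ of the gaps between spine sinks. Then its horizontal length is at least $n/2-G\delta$. At least $G+1$ of its components contain spine sinks. Each must reach the boundary of the strip, so the vertical length is at least $G\delta$.

Thus $\lambda n\ge n/2+(1/2-\delta)(n+k(n-N))$. As $\delta\to0$, this gives $N/n\ge(k+2-2\lambda)/k-o(1)$. We conclude as in (a). ∎

### B. Matching Constructions

**Theorem 4:** Suppose that $\sigma\le1/16$ and the buffers are non-inverting. There is a routing along $T$ of length at most $\lambda L$ and cost at most
$$(1+O(\sqrt\sigma))\,X+O(\sqrt{P+L}+1),$$
where

(a) $X=(4-2\lambda)P+2L$ for $1\le\lambda\le4/3$;

(b) $X=(1+O((2-\lambda)^2))(P+2L)$ for $1\le\lambda\le2$.

All implied constants are absolute.

**Corollary 1:** $R(\lambda)=4-2\lambda$ for $1\le\lambda\le4/3$, and $R(\lambda)=1+\Theta((2-\lambda)^2)$ for $1\le\lambda<2$.

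*Proof:* Theorem 4 gives the upper bounds. In Theorem 3(a), the choice $k=1$ gives $4-2\lambda$. With $q=2-\lambda$, the choice $k=\lceil2/q\rceil$ gives at least $1+q/k-1/k^2\ge1+2q^2/9$. ∎

The next consequence needs no assumption on wire capacitance.

**Corollary 2:** Under the hypotheses of Theorem 4, every net has a routing of length at most $\frac43\mathrm{SMT}$ and cost at most $(\frac32+O(\sqrt\sigma))\,\mathrm{OPT}+O(\sqrt{\mathrm{OPT}})$.

*Proof:* Let $T$ be a shortest Steiner tree. If an optimal routing is too long, then $\mathrm{OPT}\ge P+4L/3$. Hence $4P/3+2L\le\frac32\mathrm{OPT}$, and Theorem 4(a) applies. ∎

To prove Theorem 4, we first ignore buffer inputs and allow sinks to be divided. A *cluster* is a connected closed part of $T$, together with fractions of the sinks that it contains. Its load is its length plus the capacitance of these fractions. A *cover* is a finite family of clusters of load at most 1 that together contain all of $T$ and all of every sink. Its length is the sum of their lengths. When counting overlaps, we ignore finitely many points.

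We build covers from the leaves upward. An *open* cluster contains the current point and carries an upper bound, at most 1, on its load. Put $\varphi(b)=\min(2b,1)$. To **join** two open clusters with bounds $b_1,b_2$, unite them if $b_1+b_2\le1$. Otherwise close the one with the larger bound. In either case,
$$\text{number closed}+\varphi(\text{new bound})\le\varphi(b_1)+\varphi(b_2).\tag{4}$$

Join at every branch vertex, and start a new cluster on an edge whenever the bound reaches 1. This is the greedy method of [1], [5]. By (4), it gives a cover with at most $2(P+L)+1$ clusters, no overlap and no divided sink. After rescaling, it cuts $T$ into at most $2(P+L)/K+1$ pieces of load at most $K$, for any $K\ge1$.

The following two lemmas are proved in Subsections C and D.

**Lemma 5:** Every tree has three covers with at most $4P+6L+3$ clusters in total and total length at most $4L$.

**Lemma 6:** For $0\le q\le1$, every tree has a random cover of expected length at most $(2-q)L$ and expected size at most $(1+O(q^2))(P+2L)+2$. Its size is always $O(P+L+1)$.

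*Proof of Theorem 4:* For (a), choose each cover of Lemma 5 with probability $\lambda-1$, and otherwise choose the greedy cover. For (b), use Lemma 6 with $q=2-\lambda$. In both cases the expected length is at most $\lambda L$ and the expected size is at most $X+2$.

Put $\gamma=\sqrt\sigma$. Cut $T$ into $O(\sqrt{P+L}+1)$ pieces of load at most $\sqrt{P+L}+1$. Apply the random construction to each piece, rescaled to cluster capacity $1-2\gamma$. Lemma 1 gives a cover of length at most $\lambda L$ and size
$$N\le X/(1-2\gamma)+O(\sqrt{P+L}+1).$$

By the rounding theorem of [7], a fractional assignment of items to bins can be made integral within its support, while raising each load by at most the largest item. We thus obtain whole sinks and loads at most $1-\gamma$.

The intersection graph of the clusters is connected. Root a spanning tree of it at a cluster containing the source. Drive each other cluster by a buffer at a point that it shares with its parent.

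A stage with $j$ children now has load at most $1-\gamma+j\gamma^2$. If it is overloaded, then $j\gamma>1$, and its load is at most $2j\gamma$. By inequality (5) of [1], a tree of load $c>1$ can be buffered without added wire into at most $2(c-\beta)/(1-2\beta)\le3c$ stages. Repairing all overloaded stages in this way adds at most $6\gamma N$ stages. ∎

### C. One Third More Wire

*Proof of Lemma 5:* We construct the three covers together. Each point will be covered twice in at most one of them and once in the others, which gives the length bound.

The part of the tree processed below a point $v$ has a *budget* of four times its sink capacitance plus six times its length. Let $N$ count the closed clusters of this part in all three covers. We maintain one of two states.

- **Type I, with parameters $(y,Y)$.** All three covers consist of closed clusters and leave the same subtree $F\ni v$ uncovered. The load of $F$ is $y\le1$. Its load with wire counted twice is $Y$, so $y\le Y\le2y$. The *charge* is $N+2y+2Y$.
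- **Type II, with parameters $(a,w)$.** Each cover is complete and has one open cluster. The three bounds are $a$, $a+1/2$ and $w$, where $0\le a\le1/2$ and $0\le w\le1$. The charge is $N+2a+1+\varphi(w)$.

We show that the charge never exceeds the budget. The three covers of a branch may be renumbered at any time.

In Type I, if $y+Y\ge3/2$, close $F$ in all three covers and restart with $y=Y=0$. This does not increase the charge. We may therefore assume
$$y+Y<3/2,\qquad\text{and hence } Y<1.\tag{5}$$

An open cluster with bound $b>1-Y$ can be **filled** from $F$. Walk around $F$ from $v$, counting each sink once and each wire on both traversals. Add the first $1-b$ units to the cluster and close it. The rest of the walk ends at $v$ and becomes the open cluster, with bound $b+Y-1$. This covers no point more than twice. It is our only operation that creates overlap, and each $F$ will be used for filling in at most one cover.

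*Leaves and edges.* A sink starts in Type I with $y=Y=c_s$. Moving a distance $\delta$ up an edge adds $6\delta$ to a Type I charge. We restart whenever $y+Y$ reaches $3/2$.

In Type II we extend all three open clusters, which adds at most $4\delta$. When a bound reaches 1, we close its cluster and open an empty one. This resets $w$ to 0, or resets $a$ to 0 with the first two covers exchanged. The charge is unchanged.

At a branch vertex, we show that the new charge is at most the sum of the two old ones.

*Two states of Type I.* If $y_1+y_2\le1$, unite $F_1$ and $F_2$. Otherwise assume $y_1\le y_2$, so that $y_2>1/2$. Proceed as follows:

1. In one cover, fill the cluster $F_1$ from $F_2$. This leaves the bound $c=y_1+Y_2-1$.
2. In another, fill the cluster $F_2$ from $F_1$. This leaves $c'=y_2+Y_1-1$.
3. In the third, close $F_2$ and leave $F_1$ open.

Put $a=\min(c,c')$ and $w=\max(c,c')$. By (5), $c+c'<1$. Also $a\ge y_1+y_2-1\ge y_1-1/2$. We therefore have a Type II state. Apart from previously closed clusters, its charge is at most
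$$3+1+2c+2c'=2(y_1+Y_1+y_2+Y_2).$$

*One state of each type.* Put $e=\max(0,y-1/2)$. In the cover with bound $w$, join $F$ as a single cluster. By (4), this adds at most $\varphi(y)=2y-2e$ to the Type II charge. For the other two covers there are three cases.

1. If $a+Y\le1/2$, add $F$ to both open clusters and put $a'=a+Y$. This adds $2Y$.
2. If $1/2<a+Y\le1$, add $F$ to the cluster with bound $a$, and fill the other from $F$. Exchange the two covers and put $a'=a+Y-1/2$. This adds $1+2(a'-a)=2Y$.
3. If $a+Y>1$, fill the cluster with bound $a$ from $F$. In the other cover, close the open cluster and open $F$. Put $a'=a+Y-1+e$. Then $y\le a'+1/2$, and (5) gives $a'\le1/2$. This adds $2+2(a'-a)=2Y+2e$.

The total increase is at most $2y+2Y$, as required.

*Two states of Type II.* Join the clusters with bounds $w_1$ and $w_2$, obtaining a bound $w$. Put $A=a_1+a_2$. By (4), a charge of $2A+2+\varphi(w)$ is available beyond the clusters closed so far.

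If $A>1/2$, unite the clusters with bounds $a_1$ and $a_2$. In the remaining cover, close both open clusters and open an empty one. With $a'=A-1/2$, the charge is $2+2a'+1+\varphi(w)$, exactly the amount available.

If $A\le1/2$, unite the cluster with bound $a_1$ and the one with bound $a_2+1/2$, and conversely. The three bounds are now $A+1/2$, $A+1/2$ and $w$. If $w>1/2$, the available charge is at least 3, so we close all three clusters and restart in Type I. Otherwise put $a'=\max(A,w)$ and $w'=A+1/2$. After renumbering, this is a Type II state of charge $2a'+2\le2A+2+\varphi(w)$.

At the root, closing what remains adds at most three clusters. ∎

### D. Nearly Doubled Wire

*Proof of Lemma 6:* For $q=0$, cut a walk around $T$ into unit parts. For $q>1/100$, use the greedy cover. Now let $0<q\le1/100$.

The *weight* of a subtree is its load with wire counted twice. Cut $T$ into at most $2q^2(P+2L)+1$ pieces of weight at most $q^{-2}$. It suffices to cover a piece of weight $Y$, within the length bound, by at most $(1+O(q^2))Y+2$ clusters in expectation and $O(Y+1)$ clusters always.

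Decompose the piece into heavy paths [10], continuing into the heavier branch at each vertex. Let $Y_Q$ be the weight of the branch headed by a path $Q$. Each side path $Q'$ of $Q$ has $Y_{Q'}\le Y_Q/2$. Call $Q$ *large* if $Y_Q>1/2$. The paths with $Y_Q\in(2^{i-1},2^i]$ head disjoint branches. Summing over $i\ge0$ shows that there are at most $4Y$ large paths, and that
$$\sum_{Q\text{ large}}\sqrt{Y_Q}\le7Y.\tag{6}$$

*The walk.* An ordinary visit to $Q$ walks down it and back up, visiting its side paths recursively on the way up. Traversed wire and sinks are added to a current cluster, and their capacitance is added to its *level*. At level 1 the cluster is closed and a new one starts at level 0. The first cluster starts with a dummy level that is uniform in $[0,1)$.

A *detached* visit sets the current cluster aside and starts a new one at level 0. The descent of $Q$ counts toward the level but lays no wire, and empty clusters are discarded. Thus $Q$ is covered only once. At the top, the last cluster has some level $1-d_Q\in[0,1)$. Either $Q$ is *sealed*, meaning that this cluster is closed, or $Q$ is *merged*, meaning that it is united with the cluster set aside. The cluster set aside then becomes current again.

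Ordinary and merged visits both advance the current level by $1-d_Q$ modulo 1. A sealed visit leaves it unchanged. By induction, $d_Q$ depends only on which descendants of $Q$ are sealed.

*The random choices.* Give every large path two independent coins. Its *seal coin* succeeds with probability $q$, and its *merge coin* with probability $1/(20\sqrt{Y_Q})$. Put $\eta_Q=40q\sqrt{Y_Q}$.

- Seal $Q$ if $d_Q\le\eta_Q$ and its seal coin succeeds.
- Merge $Q$ if $d_Q>\eta_Q$, its merge coin succeeds, and the current level is less than $d_Q$.
- Make an ordinary visit in all other cases, and to all paths that are not large.

The value $d_Q$ is determined by the coins of proper descendants of $Q$. The level condition keeps merged clusters feasible.

*Size.* Every cluster reaches level 1, except the last cluster of the piece and that of each sealed path. The size is therefore at most $Y+2+\sum_{Q\text{ sealed}}d_Q\le5Y+2$. By (6), the expectation of the sum is at most $\sum_Q q\eta_Q\le280q^2Y$.

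*Length.* No point is covered more than twice. We show that each path is covered only once with probability at least $q$.

Let $G_Q$ be the event that no coin of a proper ancestor of $Q$ succeeds. There are at most $2+2\log_2(1/q)$ large ancestors, and their weights at least double at each step. Hence
$$\Pr[\text{not }G_Q]\le q\,(2+2\log_2(1/q))+\frac{\sqrt2}{20(1-1/\sqrt2)}<\frac12 .$$
Fix all coins so that $G_Q$ holds. The level on arrival at $Q$ is then the initial level plus a constant modulo 1, so it is uniform.

Let $Q$ be large, and condition on the coins of its descendants. If $d_Q\le\eta_Q$, it is sealed with probability $q$. Otherwise it is merged with probability at least
$$\frac12\cdot\frac{d_Q}{20\sqrt{Y_Q}}\ge q.$$
Every other path lies in a maximal branch of weight at most $1/2$ that is headed by a path of the decomposition. With probability at least $1/4$, this branch is entered at a level below $1/2$. It then lies in a single cluster. ∎

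## V. Conclusions and Future Research

For small buffer capacitance, added wire can lower the worst-case factor 2 of Steiner Tree Buffering to $1.691\ldots$. It can go no further unless the length factor grows linearly with the number of sinks. For small sinks that dominate the load of a routed net, the optimal simultaneous guarantee for length and stage count is $4/3$.

Three questions remain. We have not determined $R(\lambda)$ exactly for $4/3<\lambda<2$, and it is natural to ask whether it equals $\rho(\lambda)$. For small sinks in the unrestricted plane, our bounds near $\lambda=1$ are $2-4(\lambda-1)$ and $2-2(\lambda-1)$, so the exchange rate is known only within a factor 2. Finally, we made no attempt to optimize the constant 50 in Theorem 2, and the least length factor that reaches $h$ is unknown.
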